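# VetoWater: The Exact Price of LLM Watermarking in Side Information and Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) watermark consumes two resources: secret side information and the model's sampling entropy. We determine how much of each is needed, over all watermarks that generate token by token and all detectors that do not know the model. Suppose that no next-token probability exceeds $\lambda\in[1/2,1)$, and let
$$\kappa=\ln\frac1{\lambda(1-\lambda)}.$$
For large vocabularies and small false-alarm probability $\alpha$, we prove that $\kappa\log_2(1/\alpha)$ secret bits *for the entire text* are necessary and sufficient for exactly distortion-free watermarking, up to lower-order terms. The same constant is the least loss of sampling entropy per unit of evidence, even with an unlimited key. The previously known bound had constant 1, whereas $\kappa$ is unbounded at low entropy. We also determine $\kappa$ for every $\lambda<1/2$ and for mixtures of low-entropy and deterministic tokens. The lower bound follows from a sharp inequality proved by comparing two exponential races. It is attained by `VetoWater`, which suppresses a very small secret fraction of the vocabulary and reuses a single seed throughout the text.

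## 1 Introduction

An LLM watermark correlates generated tokens with side information that is shared with a detector [2–5]. It is *distortion-free* if, on average over the side information, the text follows the model's distribution. The detector should work from the text and the side information alone.

Tsur et al. [1] asked how side information is best used, particularly when next-token distributions have low entropy. Their watermarks `SimplexWater` and `HeavyWater` need only $\log_2m$ and 10 fresh bits per token, where $m$ is the vocabulary size. They call this property *randomness efficiency* and leave its systematic study open.

A pseudorandom function can stretch a short key, at the price of a computational assumption. It cannot remove a second cost: once the key is fixed, the model has less entropy and its responses are less diverse. The recent watermarks textGrain [6] and TextSeal2 [7] are designed around this loss. The known limit is that the evidence for the watermark cannot exceed the entropy removed [7, Proposition 3].

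**Our goal** *is to find the least side information, and the least loss of entropy, with which any watermark can reach a given false-alarm probability.*

One constant $\kappa$ answers both questions. It exceeds 1 because the detector does not see which tokens were available at each step, so part of the watermarker's influence is invisible to it. At $\lambda=1/2$, a bit of evidence costs $1.39$ bits. At $\lambda=0.9$, it costs $2.41$ bits, while the Gumbel watermark [3] removes $10.5$ bits of entropy per bit of evidence on the same worst-case model.

The optimal watermark uses a sparse binary score. It marks a very small fraction of tokens as vetoed, and the detector checks that these tokens are unusually rare. Threshold tests on an average score, listed as a limitation in [1], therefore lose nothing to first order for this objective.

Our **main contributions** are:

- We determine the optimal seed length and the optimal entropy loss, with an explicit constant (Theorem 1).
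- We prove a non-asymptotic lower bound for watermarks with arbitrary memory, detector and text length (Theorem 2).
- We show how to run a watermark from one short seed while keeping it exactly distortion-free for every model, with no computational assumption (Theorem 3).
- We introduce `VetoWater`, which attains the bound (Theorem 4). A version within a factor $1+\epsilon$ of optimal takes $O_\epsilon(m)$ operations per token (Corollary 2).

### Related Works

**Optimal watermarks.** Minimax design under a min-entropy constraint is studied in [1, 8, 9], and sequence-level limits in [10, 11]. These works do not minimize the total shared randomness; [11] explicitly leaves it unconstrained. ArcMark [12] derives a capacity for i.i.d. next-token distributions with unlimited side information. Our hard model extends its example of random token pairs.

**Detection versus diversity.** Cai et al. [13] optimize the Red-Green watermark against a KL distortion. textGrain [6] optimizes the coupling for a given score under an entropy budget, and TextSeal2 [7] compares couplings for fixed scores. We optimize the side information, the coupling and the detector together, and obtain the sharp worst-case constant in the bound of [7].

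**Short keys.** Kiayias, Russell and Shashidhar [14] give statistically secure steganography with about one key bit per message bit, using rejection sampling of blocks. Guo et al. [15] use channel resolvability with non-causal access to token distributions. Theorem 2 shows that a ratio of 1 is impossible in token-by-token generation.

**Techniques.** Theorem 3 builds on Ahlswede's elimination technique [16] and on soft covering [17]. Tracking the posterior of a secret also appears in [18]. Our lower bound is a strong data processing inequality in the tradition of [19]. Its proof was suggested by Ruelle's invariance of Poisson weights [20] and uses a classical comparison for increasing failure rates [21]. Sparse signaling is familiar from capacity per unit cost [22], and vetoing tokens goes back to the red list of [2].

## 2 LLM Watermarking with a Budget

Logarithms are natural. We write $D(\cdot\|\cdot)$ for KL divergence and $d(\cdot\|\cdot)$ for its binary version. The vocabulary is $\mathcal X=[1:m]$, and $\mathcal P_\lambda$ is the set of distributions $P$ on $\mathcal X$ with $\max_xP(x)\le\lambda$.

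**Definition 1 (Entropy profile).** An *entropy profile* $\mu$ is either a point mass $\delta_\lambda$ with $0<\lambda<1$, or a finitely supported distribution on $[1/2,1]$ other than $\delta_1$. At step $t$, a *$\mu$-model* draws $\lambda_t\sim\mu$ independently of the past. It outputs $\lambda_t$ and any $P_t\in\mathcal P_{\lambda_t}$, which may depend on the previous tokens and on the model's own randomness.

Every LLM whose next-token distributions lie in $\mathcal P_\lambda$ is a $\delta_\lambda$-model. This is the setting of [1]. Mixtures allow text such as code, in which many tokens are forced. We set $N=\lceil1/\min\operatorname{supp}\mu\rceil$ and assume $m\ge N$. In the low-entropy regime, $N=2$.

A watermark for texts of length $n$ has three components.

- The **side information** $S$ is drawn once, independently of the model. If it is uniform on $[1:k]$, we call it a *seed* of length $\log k$.
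- The **watermarker** chooses $X_t$ using $S$, the pair $(\lambda_t,P_t)$, the history $\mathcal H_{t-1}=(\lambda_i,P_i,X_i)_{i<t}$, and private randomness.
- The **detector** is a function $\mathsf{det}(x_{1:n},s)\in\{0,1\}$.

The model may be chosen with full knowledge of the scheme, but it does not see $S$.

The watermark is **$(\alpha,\beta)$-reliable** if $\mathbb E\,\mathsf{det}(x_{1:n},S)\le\alpha$ for every fixed text and $\mathbb E\,\mathsf{det}(X_{1:n},S)\ge1-\beta$ for every $\mu$-model. It is **distortion-free** if $X_t$ always has conditional law $P_t$ given $(\mathcal H_{t-1},\lambda_t,P_t)$. Throughout, $L=\log(1/\alpha)$.

Let $W_t$ be the conditional law of $X_t$ given $(S,\mathcal H_{t-1},\lambda_t,P_t)$. The **keyed distortion** is
$$\mathsf D=\sum_{t=1}^n\mathbb E\,D(W_t\|P_t).$$
For a distortion-free watermark it equals $\sum_t\mathbb E[H(P_t)-H(W_t)]$, the entropy loss of [6, 7].

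**Two optimization problems.** Let $k^*$ be the least $k$ for which a distortion-free $(\alpha,\beta)$-reliable watermark with a seed in $[1:k]$ exists. Let $\mathsf D^*$ be the infimum, over all $(\alpha,\beta)$-reliable watermarks, of the worst-case $\mathsf D$ over $\mu$-models. The text length is free in both problems. In the second, $S$ is arbitrary and the watermark need not be distortion-free.

**The constant.** Let $p^\lambda=(\lambda,\dots,\lambda,1-(\lceil1/\lambda\rceil-1)\lambda)$, a vector with $\lceil1/\lambda\rceil$ entries. A *$\lambda$-spike* assigns these probabilities to distinct tokens. Spikes are the extreme points of $\mathcal P_\lambda$ [1, 8].

If the weight of a token of probability $p$ is multiplied by $z$, its probability becomes
$$q(p,z)=\frac{pz}{1-p+pz},\qquad\text{with }q(1,0)=1.$$
Put $\varphi(r)=r\log r-r+1$ and
$$r(z)=\mathbb E_{\lambda\sim\mu}\sum_iq(p_i^\lambda,z),\qquad c(z)=\mathbb E_{\lambda\sim\mu}\sum_id\big(q(p_i^\lambda,z)\,\|\,p_i^\lambda\big).$$
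We define
$$\kappa(\mu)=\inf_{0\le z<1}\frac{c(z)}{\varphi(r(z))},\qquad\kappa_m=\Big(1-\frac{N-1}m\Big)\kappa(\mu).\tag{1}$$

To interpret (1), list each token with a small probability $\gamma$ and multiply listed weights by $z$. Listed tokens then appear at rate about $\gamma r(z)$ instead of $\gamma$. This yields evidence $\gamma\varphi(r(z))$ at cost $\gamma c(z)$.

**Proposition 1.** *The infimum in (1) is attained, and $\kappa(\mu)\ge1$. For a point mass it is attained at $z=0$, and*
$$\kappa(\delta_\lambda)=\sum_i\log\frac1{1-p_i^\lambda}.$$
*In particular, $\kappa(\delta_\lambda)=\log\frac1{\lambda(1-\lambda)}$ for $\lambda\ge1/2$. For $\mu=\pi\delta_{1/2}+(1-\pi)\delta_1$, we have $1/\pi\le\kappa(\mu)\le2/\pi$.*

**Theorem 1 (Price of watermarking).** *Fix $\mu$ and $\beta\in(0,1)$. As $L\to\infty$, uniformly in $m\ge N$,*
$$\kappa_mL-O(\sqrt L)\ \le\ \log k^*\ \le\ \kappa(\mu)L+\log\log m+O(\sqrt L).$$
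*Moreover, $\mathsf D^*/L\to(1-\beta)\kappa(\mu)$ as $L,m\to\infty$, and distortion-free watermarks attain this limit.*

In the low-entropy regime, the two leading constants differ only by the factor $1-1/m$. The theorem follows from Theorems 2 and 4 below. All proofs are in Appendix A.

**Remark (Dependence on the vocabulary).** Growth like $\log\log m$ is unavoidable when $\alpha<1-\beta$. Label each text by the set of seeds that accept it, and suppose $m>(N-1)2^k$. Working back from complete texts, each prefix has $N$ children with a common label, which it inherits. A model that uses only these children produces texts with a single label, so it is detected with probability at most $\alpha$. Hence $k^*\ge\log_2(m/(N-1))$.

**Limitations.** The lower bound does not cover watermarkers that inspect future distributions or discard drafts, nor detectors that can predict the likely tokens. It is a worst-case statement for a given profile. Our construction indexes side information by position, so we claim no robustness to insertions or deletions.

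## 3 A Lower Bound from Exponential Races

A *random spike* $\mathbf P$ is obtained by drawing $\lambda\sim\mu$ and placing $p^\lambda$ on uniformly random distinct tokens. The *random-spike model* draws one independently at each step. The following inequality is our main tool.

**Proposition 2.** *Let $0<\theta<1$ and $\rho=(1-\theta)\kappa_m$. For every $a\in[0,\infty)^m$,*
$$\mathbb E\Big(\sum_x\mathbf P(x)\,a_x^{\rho}\Big)^{\theta/\rho}\le\Big(\frac1m\sum_xa_x\Big)^{\theta}.\tag{2}$$

For $\rho\le1$, this follows from Jensen's inequality. The point is that the exponent can be raised almost to $\kappa(\mu)$.

Each side of (2) can be expressed through an exponential race, one with rates $\mathbf P(x)$ and the other with equal rates. We compare the logarithmic gaps between consecutive finishers in the two races. This also explains the constant: $\kappa(\delta_\lambda)$ is the winner's expected logarithmic margin in the race with rates $p^\lambda$.

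To apply (2), let $a_x$ be the probability that the detector accepts if the next token is $x$ and all later tokens are uniform. The inequality limits how quickly a watermarker can raise this probability.

**Theorem 2 (Lower bound).** *Let $0<\alpha<1-\beta<1$. On the random-spike model, every $(\alpha,\beta)$-reliable watermark satisfies*
$$\mathsf D\ge\kappa_m\,I(S;X_{1:n})\qquad\text{and}\qquad\mathsf D\ge\kappa_m\,d(1-\beta\,\|\,\alpha).$$
*If it is distortion-free and has a seed in $[1:k]$, then*
$$\log k\ge\kappa_m\Big(\sqrt{\log\tfrac1\alpha}-\sqrt{\log\tfrac1{1-\beta}}\Big)^2.\tag{3}$$

Bound (3) is a strong converse: its leading term is the same for detection probability 1% as for 99%. For $\mu=\delta_\lambda$, all steps of the hard model have the same entropy, so entropy-weighted detection cannot avoid the bound.

## 4 VetoWater: Watermarking with a Single Seed

### Reusing side information

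We start from a *base watermark* that uses i.i.d. side information $U_1,\dots,U_n$ from a finite set $\mathcal U$. It handles next-token distributions in some set $\mathcal Q$. For each $P\in\mathcal Q$ and $x\in\operatorname{supp}P$, it specifies a function $g_{P,x}:\mathcal U\to[0,\infty)$ from a finite family $\mathcal G$, with
$$\mathbb E\,g_{P,x}(U)\le1,\qquad\sum_xP(x)g_{P,x}(u)\le1\quad\text{for all }u.\tag{4}$$
It emits $x$ with probability $P_t(x)g_{P_t,x}(U_t)$ and aborts with the remaining probability. Equality in (4) describes an ordinary distortion-free watermark; the slack permits rounding.

Its detector $\mathsf{det}_0(x_{1:n},u_{1:n})$ is assumed to have false-alarm probability at most $\alpha/2$ on every text. A run is *$\Lambda$-successful* if it does not abort, is detected, and satisfies $\prod_{i\le t}g_{P_i,X_i}(U_i)\le\Lambda$ for all $t$.

We replace the fresh side information by one row of a public codebook $u(1),\dots,u(k)\in\mathcal U^n$. On its own, this would bias the text, because earlier tokens reveal information about the row. Algorithm 1 tracks that information and corrects the bias exactly.

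> **Algorithm 1: Generation from a single seed $S$**
>
> Set $w(s)=1-\delta$ for all $s\in[1:k]$. Privately set a flag to *on* with probability $1-\delta$, and to *off* otherwise. For $t=1,\dots,n$:
>
> 1. For each $x\in\operatorname{supp}P_t$ and each $s$, set $w^x(s)=w(s)\,g_{P_t,x}(u_t(s))$. Replace it by 0 if it exceeds $(1-\delta)\Lambda$. Let $\bar w^x=\frac1k\sum_sw^x(s)$.
> 2. If the flag is on, emit $X_t=x$ with probability $P_t(x)w^x(S)/w(S)$. With the remaining probability, turn the flag off.
> 3. If the flag is now off, emit $X_t=x$ with probability proportional to $P_t(x)(1-\bar w^x)$.
> 4. Set $w\leftarrow w^{X_t}$.
>
> The detector outputs $\mathsf{det}_0(x_{1:n},u(S))$.

**Theorem 3 (One seed suffices).** *Let $\Lambda\ge1/\alpha$, $0<\delta\le1/2$, and*
$$k\ge3\Lambda\delta^{-2}\,n\log(6m|\mathcal G|).$$
*Draw the codebook entries i.i.d. from the law of $U$. With probability at least $1-2^{-n}$, the following hold simultaneously for all models with values in $\mathcal Q$. Algorithm 1 is well defined and exactly distortion-free. Its false-alarm probability is at most $\alpha$ on every text. Its detection probability is at least $\mathbb P(\text{the base run is }\Lambda\text{-successful})-2\delta$.*

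This applies to `SimplexWater` and `HeavyWater`.

**Corollary 1.** *Consider a distortion-free watermark that samples $X_t$ from $P_t$ and a fresh uniform symbol in $[1:k_0]$, with false-alarm probability at most $\alpha/2$ on every text. For any $\Sigma\ge L$ and $0<\delta\le1/2$, it has a distortion-free version with false-alarm probability at most $\alpha$ and*
$$\log k\le\Sigma+\log k_0+O\big(\log(n/\delta)+\log\log(mk_0)\big).$$
*If the surprisal $\sum_t\log(1/P_t(X_t))$ exceeds $\Sigma$ with probability at most $\delta$, the detection probability drops by at most $4\delta$.*

The cost $\log k_0$ is thus paid once instead of $n$ times.

### An optimal watermark

Fix a minimizer $z$ of (1) and a small $\gamma>0$. The base version of `VetoWater` performs three operations at each step.

**Rounding.** It privately replaces $P_t$ by a random $\lambda_t$-spike $P$ with mean $P_t$, using dependent rounding [23]. While two coordinates lie strictly between 0 and $\lambda_t$, it moves mass between them until one reaches an endpoint, choosing the direction at random so as to preserve the mean. At most $m$ moves produce a spike.

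**Listing.** The side information is a veto list $U\subseteq\mathcal X$ that contains each token independently with probability $\gamma$.

**Sampling.** Let $T=\operatorname{supp}P$. For $v,x\in T$, put
$$g^v(x)=\frac{1-(1-z)\mathbf 1_{\{x=v\}}}{1-(1-z)P(v)},$$
with $g^v\equiv1$ if $|T|=1$. The watermarker samples $x$ with probability $P(x)g_{P,x}(U)$, where
$$g_{P,x}(U)=\begin{cases}g^v(x),&U\cap T=\{v\},\\[2pt]1-\dfrac\gamma{1-\gamma}\displaystyle\sum_{v\in T}\big(g^v(x)-1\big),&U\cap T=\emptyset,\\[2pt]1,&|U\cap T|\ge2.\end{cases}\tag{5}$$
The first case suppresses the vetoed token. The second cancels the resulting bias.

The detector accepts if $\sum_t\mathbf 1_{\{x_t\in U_t\}}$ is at most a threshold, specified in Appendix A.5. `VetoWater` is this base watermark run through Algorithm 1, with $\mathcal Q$ the set of spikes.

**Theorem 4 (`VetoWater` optimality).** *Fix $\mu$ and $\beta$. There are $\gamma_0,L_0>0$ such that, for $L\ge L_0$ and $1/L\le\gamma\le\gamma_0$, `VetoWater` is distortion-free and $(\alpha,\beta)$-reliable with*
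$$n=O(L/\gamma),\qquad\log k\le\kappa(\mu)L+\log\log m+O\big(\sqrt L+L\gamma\log(1/\gamma)\big).$$
*All constants depend only on $\mu$ and $\beta$.*

Algorithm 1 takes time proportional to $k$. Splitting the text into short blocks removes this dependence.

**Corollary 2 (Efficient version).** *For every $\epsilon>0$ there is $C=C(\mu,\beta,\epsilon)$ with the following property. If $L\ge C\log\log(8m)$, there is a distortion-free $(\alpha,\beta)$-reliable watermark with $\log k\le(1+\epsilon)\kappa(\mu)L$ and $n\le CL$. Generation takes at most $Cm$ arithmetic operations per token, and detection takes one table lookup per token.*

## 5 Numerical Comparison

We evaluate several watermarks with fresh side information on the random-spike model, with $\lambda=0.9$ and $m\to\infty$. These are calculations from formulas, not LLM experiments. *Evidence* is the KL divergence between the law of the emitted token's score and its null law.

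Let $\eta=1-\lambda$, and let $\mathsf h$ be the binary entropy.

- The Gumbel watermark removes entropy $\mathsf h(\eta)$. Its evidence is $\int_0^1f\log f$, where $f(u)=u^{\eta/\lambda}+u^{\lambda/\eta}$.
- `SimplexWater` selects the rare token only when it scores 1 and the likely token scores 0. With uniform tie-breaking, it removes $\mathsf h(\eta)-\mathsf h(4\eta)/4$ and has evidence $d(\frac12+\eta\,\|\,\frac12)$.
- `VetoWater` removes $\gamma(1-\gamma)\kappa+(1-\gamma)^2d\big(\eta-\frac{\gamma(1-2\eta)}{1-\gamma}\,\|\,\eta\big)$ and has evidence $d(\gamma^2\|\gamma)$.

| Watermark | Entropy removed (nats/token) | Evidence (nats/token) | Ratio |
|---|---|---|---|
| Gumbel | 0.325 | 0.031 | 10.5 |
| `SimplexWater` | 0.157 | 0.020 | 7.79 |
| `VetoWater`, $\gamma=0.04$ | 0.099 | 0.034 | 2.91 |
| `VetoWater`, $\gamma=0.01$ | 0.024 | 0.0095 | 2.55 |
| Lower bound (Theorem 2) | | | 2.41 |

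On this model, `VetoWater` with $\gamma=0.04$ gives more evidence per token than Gumbel while removing less than a third as much entropy.

## 6 Conclusion

Secret randomness and sampling entropy have the same first-order price in token-by-token watermarking. We computed this price, proved that no watermark can pay less, and attained it with sparse vetoes driven by one seed. Exact distortion-freeness adds nothing to the entropy cost at first order.

Three questions remain open: the exact trade-off at a prescribed text length, the constant for profiles that mix low- and high-entropy steps, and the additional price of robustness to edits.

## Appendix A: Proofs for Sections 2–4

We write $\kappa=\kappa(\mu)$. The variables $\xi,\xi_1,\xi_2,\dots$ are independent exponentials of mean 1, independent of everything else.

### A.1 Proof of Proposition 1

For a probability vector $p$, define
$$Q_p(u)=\sum_iq(p_i,e^{-u}),\qquad G_p(u)=\int_0^uQ_p(v)\,dv=-\sum_i\log(1-p_i+p_ie^{-u}).$$
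Let $G=\mathbb E_{\lambda\sim\mu}G_{p^\lambda}$. This function is concave. For $z=e^{-u}$ and $q=q(p_i,z)$, we have $d(q\|p_i)=-uq-\log(1-p_i+p_iz)$. Therefore
$$G'(u)=r(z),\qquad G(u)=u\,r(z)+c(z).\tag{A.1}$$

**Lemma 1.** *For $K>0$, we have $\kappa\ge K$ if and only if $G(u)\ge K(1-e^{-u/K})$ for all $u\ge0$.*

*Proof.* For $u,r\ge0$, we have $ur+K\varphi(r)\ge K(1-e^{-u/K})$, with equality when $r=e^{-u/K}$. Together with (A.1), this proves the forward implication.

Conversely, let $0<z<1$, $r=r(z)$ and $v=-K\log r$. By (A.1), the line $u\mapsto ur+c(z)$ is tangent to the concave function $G$. Hence
$$c(z)\ge G(v)-vr\ge K(1-r)+Kr\log r=K\varphi(r).$$
The case $z=0$ follows by continuity. ∎

**Lemma 2.** *Let $p$ have at least two positive entries, and let $K=K(p):=\sum_i\log\frac1{1-p_i}$. Then $G_p(u)\ge K(1-e^{-u/K})$ for all $u\ge0$.*

*Proof.* Write $q_i=q(p_i,e^{-u})$ and $M_j=\sum_iq_i^j$. Since $q_i'=-q_i(1-q_i)$,
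$$(\log Q_p)'=\frac{M_2}{M_1}-1,\qquad(\log Q_p)''=\frac{2M_1M_3-M_1M_2-M_2^2}{M_1^2}.$$
For $u\ge0$ we have $M_1\le1$, so
$$2M_1M_3\le2M_1M_2^{3/2}\le M_1^2M_2+M_2^2\le M_1M_2+M_2^2.$$
Thus $\log Q_p(u)+u/K$ is concave, and it vanishes at 0. It follows that the set where $Q_p(u)\ge e^{-u/K}$ is an interval containing 0.

The function $G_p(u)-K(1-e^{-u/K})$ is therefore first nondecreasing and then nonincreasing. It vanishes at 0 and at $\infty$, so it is nonnegative. ∎

We now prove the proposition. Since $d(q\|p)\ge p\,\varphi(q/p)$, convexity of $\varphi$ gives $c(z)\ge\varphi(r(z))$. Hence $\kappa\ge1$.

**Point masses.** Lemmas 1 and 2 give $\kappa\ge K(p^\lambda)$. Equality holds at $z=0$, where $r=0$ and $c=K(p^\lambda)$.

**Profiles on $[1/2,1]$.** The identity $q(\lambda,z)+q(1-\lambda,1/z)=1$ shows that $G'(u)-1$ is an odd function on $\mathbb R$. With $\nu=2\mathbb E[\lambda(1-\lambda)]>0$, we get
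$$G'(u)=1-\nu u+O(u^3),\qquad G(u)=u-\nu u^2/2+O(u^4).$$
By (A.1), the ratio in (1) tends to $1/\nu$ as $z\to1$. On the other hand,
$$\nu^{-1}(1-e^{-\nu u})=u-\nu u^2/2+\nu^2u^3/6+O(u^4)$$
exceeds $G(u)$ for small $u>0$. So $\kappa<1/\nu$ by Lemma 1. The ratio is continuous on $[0,1)$, and its infimum is therefore attained.

**The last example.** Here $\nu=\pi/2$, so $\kappa\le2/\pi$. With $q=q(1/2,z)$, Pinsker's inequality gives $c(z)\ge\pi(1-2q)^2$. Also $\varphi(r)\le(1-r)^2=\pi^2(1-2q)^2$. Hence $\kappa\ge1/\pi$. ∎

### A.2 Proof of Proposition 2

Let $p$ be a probability vector with positive entries. Its *race* consists of independent exponential times $A_j$ with rates $p_j$. Let $A_{(1)}<A_{(2)}<\cdots$ be the ordered times and $J_1,J_2,\dots$ their labels. Define
$$\Delta_i=\log\frac{A_{(i+1)}}{A_{(i)}},\qquad\omega_i=1-\sum_{l<i}p_{J_l},\qquad\mathcal F_i=\sigma(J_l,\Delta_l:l<i).$$
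For $0\le\theta<1$, let $\mathbb P_\theta$ be the law of the race reweighted by $A_{(1)}^{-\theta}/\Gamma(1-\theta)$. This is a probability measure because $A_{(1)}$ has rate 1.

For $0<b\le1$, let $h_b(v)=\log(1+(e^v-1)/b)$. This function is nonincreasing in $b$ and concave in $v\ge0$, with $h_b(0)=0$ and $h_b'(0)=1/b$. Consequently,
$$h_b(v)\le v/b,\qquad h_b(v/i)\ge h_b(v)/i\quad(i\ge1).\tag{A.2}$$

**Lemma 3.** *Under $\mathbb P_\theta$, given $\mathcal F_i$, each remaining label $j$ equals $J_i$ with probability $p_j/\omega_i$. Given $\mathcal F_i$ and $J_i$, the gap $\Delta_i$ has the law of $h_b(\xi/(i-\theta))$ for some $b\in[\omega_{i+1},\,\omega_{i+1}/\omega_i]$.*

*Proof.* The joint density of the first $i$ labels and times $t_1<\dots<t_i$ is proportional to
$$t_1^{-\theta}\Big(\prod_{l\le i}p_{J_l}\Big)\exp\Big(-\sum_{l<i}p_{J_l}t_l-\omega_it_i\Big).$$
Substitute $t_l=y_lt_i$ for $l<i$. The Jacobian is $t_i^{i-1}$, and the ratios $y_l$ carry the same information as $\Delta_1,\dots,\Delta_{i-1}$. Given $\mathcal F_i$, the density of $(J_i,t_i)$ is therefore proportional to
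$$p_{J_i}\,t_i^{\,i-1-\theta}e^{-Rt_i},\qquad R=\omega_i+\sum_{l<i}p_{J_l}y_l\in[\omega_i,1].$$
So $J_i$ has the stated law. Independently, $A_{(i)}$ is Gamma with shape $i-\theta$ and rate $R$.

By memorylessness, $A_{(i+1)}-A_{(i)}$ is conditionally exponential with rate $\omega_{i+1}$. The reweighting does not affect this, because it depends only on $A_{(1)}$. With $b=\omega_{i+1}/R$, the Laplace transform of the Gamma law gives
$$\mathbb P_\theta(\Delta_i>u\mid\mathcal F_i,J_i)=\big(1+b(e^u-1)\big)^{-(i-\theta)}.$$
This is the tail of $h_b(\xi/(i-\theta))$. ∎

Taking $i=1$ and $\theta=0$, we find that $\Delta_1$ has the law of $h_{1-p_J}(\xi)$ with $J\sim p$. Its tail is $Q_p$, so
$$\mathbb E\min(\Delta_1,u)=G_p(u).\tag{A.3}$$

For variables in $[0,\infty]$, write $Y\succeq Z$ if $\mathbb E\min(Y,u)\ge\mathbb E\min(Z,u)$ for all $u\ge0$. This implies $\mathbb Ef(Y)\le\mathbb Ef(Z)$ for every bounded, continuous, convex, nonincreasing $f$, because
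$$f(y)=f(0)-\int_{(0,\infty)}\min(y,u)\,f''(du).$$
Note also that $\mathbb E\min(K\xi,u)=K(1-e^{-u/K})$.

We now prove (2). By continuity, assume that all $a_x>0$. For a uniform permutation $\sigma$ of $\mathcal X$, define
$$F(v_1,\dots,v_{N-1})=\mathbb E_\sigma\max_{1\le i\le N}\big(a_{\sigma(i)}\,e^{-(v_1+\dots+v_{i-1})}\big)^\theta.$$
This function is bounded and continuous on $[0,\infty]^{N-1}$. It is convex and nonincreasing in each coordinate. We show that
$$F^*=\mathbb E\,F\Big(\frac{\kappa\xi_1}{\rho},\frac{\kappa\xi_2}{2\rho},\dots,\frac{\kappa\xi_{N-1}}{(N-1)\rho}\Big)$$
lies between the two sides of (2).

**Step 1: the left side as a race.** For positive $y_j$, the variable $\min_jA_j/y_j$ is exponential with rate $\sum_jp_jy_j$. Comparing its expected logarithm with that of $A_{(1)}$ gives
$$\log\sum_jp_jy_j=\mathbb E\log\max_i\,y_{J_i}e^{-(\Delta_1+\dots+\Delta_{i-1})}.$$
Take $p=p^\lambda$ and $y_j=a_{\sigma(j)}^\rho$. Multiply by $\theta/\rho$, exponentiate, and apply Jensen's inequality. The tokens $\sigma(J_1),\sigma(J_2),\dots$ form a uniform sample without replacement, independent of the race. Averaging over $\sigma$ and $\lambda$ therefore gives
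$$\mathbb E\Big(\sum_x\mathbf P(x)a_x^\rho\Big)^{\theta/\rho}\le\mathbb E\,F(\Delta_1/\rho,\dots,\Delta_{N-1}/\rho).\tag{A.4}$$
When $\lambda=1$, we set $\Delta_1=\infty$, which is consistent with (A.3).

**Step 2: the spike race has large gaps.** We show that the right side of (A.4) is at most $F^*$.

If $\mu$ is supported on $[1/2,1]$, there is only one gap. By (A.3) and Lemma 1, $\Delta_1\succeq\kappa\xi_1$, which suffices.

Now let $\mu=\delta_\lambda$ and $i\le N-1$. Condition on $\mathcal F_i$, and let $p'$ be $p^\lambda$ restricted to the remaining labels and normalized. It has at least two entries, and all but at most one of them are at least $\lambda$. Its $l$ largest entries thus sum to at least $\min(l\lambda,1)$ for every $l$. In other words, $p'$ majorizes $p^\lambda$. Since $-\log(1-x)$ is convex, $K(p')\ge K(p^\lambda)=\kappa$.

By Lemma 3 for the unweighted race, $J_i\sim p'$ and $b\le1-p'_{J_i}$. By (A.2), $\Delta_i$ stochastically dominates $h_{1-p'_{J_i}}(\xi)/i$. This is the first gap of the race for $p'$, divided by $i$. Equation (A.3) and Lemma 2 now give
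$$\Delta_i\succeq\kappa\xi_i/i\qquad\text{conditionally on }\mathcal F_i.$$
Replace $\Delta_i$ by $\kappa\xi_i/i$ in (A.4), in the order $i=N-1,\dots,1$. At each replacement, the earlier gaps are $\mathcal F_i$-measurable and the later arguments are independent of the race. Each replacement can only increase the expectation, and the final value is $F^*$.

**Step 3: the uniform race has small gaps.** Consider the race with $m$ rates equal to $1/m$, and let $\bar a=\frac1m\sum_xa_x$. The variable $\min_xA_x/a_x$ has rate $\bar a$, so
$$\mathbb E\max_x(a_x/A_x)^\theta=\Gamma(1-\theta)\,\bar a^{\,\theta}.$$
Under $\mathbb P_\theta$, the finishing order is uniform and independent of the gaps. Keeping only the first $N$ finishers gives
$$\bar a^{\,\theta}=\mathbb E_\theta\max_x\big(a_xA_{(1)}/A_x\big)^\theta\ge\mathbb E_\theta F(\Delta_1,\dots,\Delta_{N-1}).$$
In Lemma 3 we now have $b\ge1-i/m$. By (A.2), given $\mathcal F_i$, the gap $\Delta_i$ is stochastically at most
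$$\frac{\xi_i}{(i-\theta)(1-i/m)}\le\frac{\xi_i}{i(1-\theta)(1-(N-1)/m)}=\frac{\kappa\xi_i}{i\rho}.$$
Since $F$ is nonincreasing, replacing the gaps in reverse order gives $\bar a^{\,\theta}\ge F^*$. Together with Steps 1 and 2, this proves (2). ∎

### A.3 Proof of Theorem 2

Run the watermark on the random-spike model, and let $\ell_t=\prod_{i\le t}W_i(X_i)/P_i(X_i)$. Then $\mathsf D=\mathbb E\log\ell_n$.

Let $\psi(x_{1:n},s)\ge0$ be bounded. Let $\psi_t$ be the average of $\psi(X_{1:t}\,y,S)$ over all continuations $y\in\mathcal X^{n-t}$. Take $\theta$ and $\rho$ as in Proposition 2, and assume $\theta<\rho$.

Condition on $(S,\mathcal H_{t-1})$, and let $a_x$ be the value of $\psi_t$ when $X_t=x$. The average of the $a_x$ is $\psi_{t-1}$, and $P_t$ is an independent random spike. For each value of $(\lambda_t,P_t)$, Hölder's inequality gives
$$\sum_xW_t(x)\,a_x^\theta\Big(\frac{P_t(x)}{W_t(x)}\Big)^{\theta/\rho}=\sum_xW_t(x)^{1-\theta/\rho}\big(P_t(x)a_x^\rho\big)^{\theta/\rho}\le\Big(\sum_xP_t(x)a_x^\rho\Big)^{\theta/\rho}.$$
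By Proposition 2, $\psi_t^\theta\ell_t^{-\theta/\rho}$ is a supermartingale. Hence
$$\mathbb E\big[\psi_n^\theta\,\ell_n^{-\theta/\rho}\big]\le\mathbb E\psi_0^\theta\le(\mathbb E\psi_0)^\theta.\tag{A.5}$$

**Distortion.** We may assume $\mathsf D<\infty$. Suppose that $\mathbb E\psi_0\le1$. Jensen's inequality applied to (A.5) gives $\mathsf D\ge\rho\,\mathbb E\log\psi_n$. Letting $\theta\to0$, we obtain
$$\mathsf D\ge\kappa_m\,\mathbb E\log\psi_n.$$

First take $\psi(x,s)=m^n\,\mathbb P(X_{1:n}=x\mid S=s)$. Then $\psi_0=1$ and
$$\mathbb E\log\psi_n=n\log m-H(X_{1:n}\mid S)\ge I(S;X_{1:n}).$$

Next take $\psi=\frac{1-\beta}\alpha\,\mathsf{det}+\frac\beta{1-\alpha}(1-\mathsf{det})$. The false-alarm bound gives $\mathbb E\psi_0\le1$. The detection bound gives $\mathbb E\log\psi_n\ge d(1-\beta\|\alpha)$.

**Seed length.** For a distortion-free watermark, Bayes' rule shows that $\ell_n/k$ is the posterior probability of the true seed given $\mathcal H_n$. Hence $\ell_n\le k$. Taking $\psi=\mathsf{det}$ in (A.5) gives $(1-\beta)k^{-\theta/\rho}\le\alpha^\theta$. With $L_\beta=\log\frac1{1-\beta}$, this reads
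$$\log k\ge\rho\,(L-L_\beta/\theta).$$
The same bound holds when $\theta\ge\rho$. In that case $\rho<1$, and $\log k\ge L$ because some seed accepts some text. Choosing $\theta=\sqrt{L_\beta/L}$ gives (3). ∎

### A.4 Proofs of Theorem 3 and Corollary 1

**The codebook.** For $1\le t\le n$, $\mathbf g\in\mathcal G^t$ and $u\in\mathcal U^n$, let
$$w_{\mathbf g}(u)=(1-\delta)\prod_{i\le t}g_i(u_i)\cdot\mathbf 1\Big\{\prod_{i\le j}g_i(u_i)\le\Lambda\text{ for all }j\le t\Big\}.$$
These are the weights maintained by Algorithm 1. Consider the following functions of $u$:

- $w_{\mathbf g}(u)$, for all $t$ and $\mathbf g\in\mathcal G^t$;
- $w_{\mathbf g}(u)\,\mathsf{det}_0(x,u)$, for all $\mathbf g\in\mathcal G^n$ and $x\in\mathcal X^n$;
- $\mathsf{det}_0(x,u)/\alpha$, for all $x\in\mathcal X^n$.

There are at most $3(m|\mathcal G|)^n$ of them, and all take values in $[0,\Lambda]$. Under i.i.d. side information, the first two kinds have mean at most $1-\delta$ by (4), and the third has mean at most $1/2$. Each therefore has variance at most $\Lambda$.

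By Bernstein's inequality, a codebook average deviates from its mean by more than $\delta$ in a given direction with probability at most
$$e^{-k\delta^2/(3\Lambda)}\le(6m|\mathcal G|)^{-n}.$$
By a union bound, with probability at least $1-2^{-n}$, the following hold for all $\mathbf g$ and $x$:
$$\frac1k\sum_sw_{\mathbf g}(u(s))\le1,\qquad\frac1k\sum_s\mathsf{det}_0(x,u(s))\le\alpha,\tag{A.6}$$
$$\frac1k\sum_sw_{\mathbf g}(u(s))\,\mathsf{det}_0(x,u(s))\ge\mathbb E\big[w_{\mathbf g}(U_{1:n})\,\mathsf{det}_0(x,U_{1:n})\big]-\delta.\tag{A.7}$$
These conditions do not refer to a model. By (A.6), the false-alarm bound holds and $\bar w^x\le1$ at every step.

**Exactness.** Condition on the model's own randomness, so that $P_t$ is a function of $X_{1:t-1}$. We show by induction that, after step $t$,
$$\mathbb P(S=s,\ \text{flag on}\mid X_{1:t})=w(s)/k.\tag{A.8}$$
This holds for $t=0$. Assume it for $t-1$, and condition on $X_{1:t-1}$. Then
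$$\mathbb P(S=s,\ \text{flag still on},\ X_t=x)=P_t(x)w^x(s)/k.$$
The flag is therefore off in line 3 with probability $\sum_xP_t(x)(1-\bar w^x)$. This is exactly the normalizing constant in that line, so the line is never reached when the constant is zero. It follows that
$$\mathbb P(X_t=x)=P_t(x)\bar w^x+P_t(x)(1-\bar w^x)=P_t(x).$$
This proves distortion-freeness. Dividing the joint probability above by $P_t(x)$ proves (A.8).

**Detection.** Each text $x$ determines a sequence $\mathbf g(x)=(g_{P_t,x_t})_{t\le n}$. By (A.8), the detection probability is at least
$$\sum_x\Big(\prod_tP_t(x_t)\Big)\frac1k\sum_sw_{\mathbf g(x)}(u(s))\,\mathsf{det}_0(x,u(s)).$$
By (A.7), this is at least $(1-\delta)\,\mathbb P(\text{the base run is }\Lambda\text{-successful})-\delta$. Averaging over the model's randomness proves Theorem 3. ∎

**Proof of Corollary 1.** If $W(x\mid u,P)$ is the sampling rule, then $W(x\mid u,P)/P(x)\in[0,k_0]$. Round this ratio down to a multiple of $\delta/n$ to define $g_{P,x}(u)$. Then (4) holds and $|\mathcal G|\le(1+k_0n/\delta)^{k_0}$.

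The rounded run can be coupled to agree with the original unless it aborts, which has probability at most $\delta$. Since $g_{P,x}\le1/P(x)$, every partial product is at most the exponential of the surprisal. Apply Theorem 3 with $\Lambda=e^\Sigma$. ∎

### A.5 Proofs of Theorem 4 and Corollary 2

We treat the rounding coins as part of the model's randomness, so that every $P_t$ is a spike. Rounding preserves the conditional mean, so distortion-freeness for the rounded model implies it for the original. Write $r=r(z)<1$ and $c=c(z)=\kappa\varphi(r)$.

**Validity of the base watermark.** The values $g^v(x)$ lie in a finite set that depends only on $\mu$. Hence (5) is nonnegative for small $\gamma$. Since $\sum_xP(x)g^v(x)=1$, each case of (5) defines a probability distribution. Moreover,
$$\mathbb P(U\cap T=\{v\})=\frac\gamma{1-\gamma}\,\mathbb P(U\cap T=\emptyset),$$
so $\mathbb E\,g_{P,x}(U)=1$. Thus (4) holds with equality, and $|\mathcal G|\le|\operatorname{supp}\mu|\,Nm^N$.

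**One step.** Let $B_t=\mathbf 1_{\{X_t\in U_t\}}$ and $Y_t=\log g_{P_t,X_t}(U_t)$. Given the past and $(\lambda_t,P_t)$, the law of $(B_t,Y_t)$ depends only on $\lambda_t$. These pairs are therefore i.i.d. under every $\mu$-model. There are three cases.

- Each event $U\cap T=\{v\}$ has probability $\gamma+O(\gamma^2)$. On it, $B_t$ has mean $q(P(v),z)$, and $Y_t$ is bounded with mean $d(q(P(v),z)\,\|\,P(v))$.
- On $U\cap T=\emptyset$, we have $B_t=0$ and $Y_t=O(\gamma)$. The conditional mean of $Y_t$ is a KL divergence. It is at most the corresponding $\chi^2$-divergence, which is $O(\gamma^2)$.
- The remaining case has probability $O(\gamma^2)$, and there $Y_t=0$.

Consequently,
$$\mathbb EB_t=\gamma r+O(\gamma^2),\qquad0\le\mathbb EY_t=\gamma c+O(\gamma^2),\qquad\mathbb EY_t^2=O(\gamma).\tag{A.9}$$

**Detection.** Put $\tau=n\gamma$. For a constant $C_1\ge1$, let
$$\zeta=C_1\big(\gamma+\sqrt{r/\tau}+1/\tau\big),\qquad\log\Lambda=\tau c+C_1(\tau\gamma+\sqrt\tau).$$
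The detector accepts when $\sum_tB_t\le\tau(r+\zeta)$.

Take $C_1$ large. By (A.9) and Chebyshev's inequality, the detector rejects with probability at most $\beta/4$. By Kolmogorov's maximal inequality, some partial sum of the $Y_t$ exceeds $\log\Lambda$ with probability at most $\beta/4$. The base run is thus $\Lambda$-successful with probability at least $1-\beta/2$.

**False alarms.** For a fixed text, the number of vetoed tokens is Binomial$(n,\gamma)$. For small $\gamma$ and large $\tau$, we have $r+\zeta<1$. Chernoff's bound then gives acceptance probability at most $e^{-\tau\varphi(r+\zeta)}$. We claim that
$$\tau\varphi(r+\zeta)\ge\tau\varphi(r)-O\big(\sqrt\tau+\tau\gamma\log(1/\gamma)\big).\tag{A.10}$$
For $r>0$, this holds because $\varphi$ is Lipschitz on $[r,1]$. For $r=0$, the loss is
$$\tau\zeta\log(e/\zeta)\le C_1\tau\gamma\log(e/\gamma)+C_1\log(e\tau).$$

**Parameters.** Let $\mathcal R=\sqrt L+L\gamma\log(1/\gamma)$. Choose the least $n$ with $\tau\varphi(r)\ge L+C_2\mathcal R$.

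As long as $C_2\mathcal R\le L$, we have $\tau\le3L/\varphi(r)$, so the error in (A.10) is $O(\mathcal R)$ with a constant independent of $C_2$. First choose $C_2$ large enough to make the false-alarm probability at most $\alpha/2$. Then choose $\gamma_0$ and $L_0$ so that $C_2\mathcal R\le L$ and the earlier conditions on $\gamma$ and $\tau$ hold.

Now $n=O(L/\gamma)=O(L^2)$ and $L\le\log\Lambda\le\kappa L+O(\mathcal R)$. Theorem 3 with $\delta=\beta/4$ gives a distortion-free $(\alpha,\beta)$-reliable watermark with
$$\log k\le\log\Lambda+\log n+\log\log m+O(1)\le\kappa L+\log\log m+O(\mathcal R).$$
This proves Theorem 4. ∎

**Proof of Corollary 2.** Fix a small $\epsilon_1>0$. Apply Theorem 4 with miss probability $\epsilon_1$, a sufficiently small constant $\gamma$, and false-alarm probability $e^{-L_1}$, where $L_1=C_3\log\log(8m)$. For large $C_3$, we have $\epsilon_1L_1\ge\log2$, and we obtain a block of $O(L_1)$ tokens with seed length at most $(1+\epsilon_1)\kappa L_1$.

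Concatenate $M=\lceil L/((1-3\epsilon_1)L_1)\rceil$ blocks with independent seeds. The result is distortion-free. Accept when at least $(1-2\epsilon_1)M$ blocks accept. The false-alarm probability is at most
$$2^Me^{-(1-2\epsilon_1)ML_1}\le\alpha.$$
Given the past, each block is missed with probability at most $\epsilon_1$. By Hoeffding's inequality, the text is missed with probability at most $e^{-2\epsilon_1^2M}$.

The total seed length is at most $\frac{1+\epsilon_1}{1-3\epsilon_1}\kappa L+O(L_1)$, and the text length is $O(L+L_1)$. Taking $\epsilon_1$ small and then $C$ large gives the stated bounds. Each block has $(\log 8m)^{O(1)}=O(m)$ seeds, and each spike has at most $N$ tokens. Rounding and Algorithm 1 therefore take $O(m)$ operations per token. ∎

### A.6 Proof of Theorem 1

The bounds on $\log k^*$ follow from (3) and from Theorem 4 with $\gamma=1/L$. The lower bound on $\mathsf D^*$ follows from Theorem 2, since $d(1-\beta\|\alpha)\ge(1-\beta)L-\log2$.

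For the upper bound, fix $0<\beta'<\beta$. Use the base version of `VetoWater` with $\gamma=1/L$ and miss probability at most $\beta'$. By joint convexity of KL divergence, averaging over the private rounding can only decrease the keyed distortion. By (A.9), this distortion is at most $n\,\mathbb EY_1=\kappa L+O(\sqrt L)$.

Add to $S$ a coin that enables the watermark with probability $(1-\beta)/(1-\beta')$. When it is disabled, sample from the model. The resulting watermark is distortion-free and $(\alpha,\beta)$-reliable, and
$$\mathsf D\le\frac{1-\beta}{1-\beta'}\,\kappa L+O(\sqrt L).$$
Let $L\to\infty$ and then $\beta'\to0$. ∎
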